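# Sharp convergence rates for inverse Wishart samplers in objective Bayesian multivariate meta-analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objective Bayesian inference for the elliptical multivariate random effects model is computed by Markov chains that propose the $p\times p$ between-study covariance matrix from a generalized inverse Wishart distribution. We determine the accuracy that such proposals can deliver in $b$ steps. The results assume fixed data with nonsingular sample covariance matrix, a positive, smooth, non-increasing model generator with finite Fisher information, and the reference or the Jeffreys prior.

Let the proposal's degrees of freedom, generator and scale matrix be tuned to $b$, with a bound on the condition number of the scale matrix. The smallest total variation error of an independence sampler is then exponentially small for $p\le2$, equals $\exp(-\Theta(b^{1/3}))$ for $p=3$, and has exact order $(\log b/b)^{2/(p(p-3))}$ for $p\ge4$. In the last case no adaptive selection among $b$ such candidates improves the order.

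The published algorithms can be much slower. Under normality, both the Metropolis–Hastings and the hybrid Gibbs sampler have error asymptotic to an explicit constant divided by $\log b$. Shifting the Metropolis–Hastings proposal restores uniform ergodicity in every dimension.

## 1 Introduction

Multivariate meta-analysis pools $n$ studies, each of which reports $p$ effects together with their covariance matrix. Disagreement between the studies is described by an unknown between-study covariance matrix $\Psi$. Bodnar and Bodnar (2021) derived the reference and Jeffreys priors for this model under elliptical distributions and gave conditions for posterior propriety. They computed the posterior by an independence Metropolis–Hastings algorithm with a generalized inverse Wishart proposal, chosen because its tails resemble those of the posterior. Bodnar and Bodnar (2023) placed the same proposal inside a hybrid Gibbs sampler.

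Both papers assess their algorithms by simulation, and some of the output calls for a closer look. In Table 2 of the first paper, two implementations of one Markov kernel give $0.93$ and $0.50$ for the same posterior standard deviation after $10^5$ steps.

The general theory of independence samplers is well developed. Geometric ergodicity holds exactly when the ratio of target to proposal is essentially bounded (see Mengersen and Tweedie (1996)). For unbounded ratios, Smith and Tierney (1996) found the transition probabilities, and subgeometric bounds were obtained by Jarner and Roberts (2002), Roberts and Rosenthal (2011), Andrieu et al. (2022) and Deligiannidis et al. (2024). These results start from a given proposal. The generalized inverse Wishart family contains an arbitrary function, its density generator, so one might expect that any defect can be removed by choosing that function well. To our knowledge, neither this question nor the rates of the published algorithms have been settled.

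We make two contributions. First, we find the best rate over the whole family, for scale matrices of bounded condition number (Theorem 1). A geometrically ergodic independence sampler exists in the family if and only if $p\le2$. For $p\ge4$, the number of candidates needed for accuracy $\epsilon$ has exact order $\epsilon^{-p(p-3)/2}\log(1/\epsilon)$, even with adaptation. The obstruction is eigenvalue repulsion, which the generator cannot alter.

Second, we analyse the published algorithms. In the normal model the error of each is asymptotic to a constant over $\log b$, and the leading error of a Monte Carlo average is a bias shared by all runs (Theorem 2). In the $t$ model we obtain the exact order for the Metropolis–Hastings sampler and a lower bound for the Gibbs sampler (Theorem 3).

Section 2 describes the model and the algorithms. General proposals are treated in Section 3, and the normal and $t$ models in Section 4. Section 5 gives an example in closed form, and Section 6 concludes. The lemmas are proved in the appendix (Section 7).

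## 2 Model and sampling algorithms

Let $U_1,\dots,U_n$ be known positive definite matrices and put $W_i=(\Psi+U_i)^{-1}$. The observations $x_1,\dots,x_n\in\mathbb R^p$ have joint density

$$\prod_{i=1}^n\det(W_i)^{1/2}\;f\big(Q(\mu,\Psi)\big),\qquad Q(\mu,\Psi)=\sum_{i=1}^n(x_i-\mu)^\top W_i(x_i-\mu).$$

If $F_{22}$ denotes the Fisher information for $\Psi$, the reference and Jeffreys priors are

$$\pi_R\propto\det(F_{22})^{1/2},\qquad \pi_J\propto\pi_R\,\det\Big(\sum_i W_i\Big)^{1/2}.$$

We set $m=n-1$ under the reference prior and $m=n$ under the Jeffreys prior. Let

$$A=\sum_i(x_i-\bar x)(x_i-\bar x)^\top,\qquad A(\mu)=A+n(\mu-\bar x)(\mu-\bar x)^\top.$$

**Standing assumptions.** The generator $f$ is positive, non-increasing and continuously differentiable on $[0,\infty)$, and the Fisher information is finite. The matrix $A$ is positive definite, so that $m\ge p$.

The posterior distribution is denoted by $\Pi$, and its joint, marginal and conditional densities by $\pi$. The proposal of Bodnar and Bodnar (2021) is

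$$q(\mu,\Psi)\propto\det(\Psi)^{-(m+p+2)/2}f\big(\operatorname{tr}(\Psi^{-1}A(\mu))\big),\tag{1}$$

which we use only when it is integrable. Its marginal is $q(\mu)\propto\det A(\mu)^{-(m+1)/2}$. It defines two chains.

* **Sampler I** is the independence Metropolis–Hastings chain with proposal (1). Algorithms A and B of Bodnar and Bodnar (2021) are two ways of drawing its candidates.
* **Sampler G** is the hybrid Gibbs sampler of Bodnar and Bodnar (2023). It draws $\mu$ from $\pi(\mu\mid\Psi)$ and then updates $\Psi$ by one independence step with target $\pi(\Psi\mid\mu)$ and proposal $q(\Psi\mid\mu)$.

Every algorithm starts at a fixed point $(\mu_0,\Psi_0)$ with $\Psi_0>0$. Its error after $b$ steps is

$$\Delta_b=\sup_E\big|\Pr\{(\mu^{(b)},\Psi^{(b)})\in E\}-\Pi(E)\big|.$$

Positive constants $c,C$ may depend on the model, the data and the starting point, and may change from line to line. The symbol $\asymp$ denotes two-sided bounds with such constants.

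### 2.1 Posterior near the boundary

Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $\Psi$. Put $T=\operatorname{tr}\Psi^{-1}$ and $\tau=\max(1,T)$. For $0<\varepsilon\le1/2$ define

$$B_\varepsilon=\{\Psi:\ \varepsilon/2<\lambda_1\le\varepsilon,\quad 1\le\lambda_j\le2\ \text{ for } j\ge2\}.$$

The posterior density stays positive as $\Psi$ becomes singular, as the next lemma shows. Its upper density bounds are of the kind used in the propriety proof of Bodnar and Bodnar (2021).

**Lemma 1.** *Uniformly in $\mu$ and $\Psi\ge0$,*

$$\pi(\mu,\Psi)\asymp\det(I+\Psi)^{-(m+p+2)/2}f(Q(\mu,\Psi)),\qquad \pi(\Psi)\asymp\det(I+\Psi)^{-(m+p+1)/2}.\tag{2}$$

*Moreover, for $t>0$ and $0<\varepsilon\le1/2$,*

$$\Pi(\tau>t)\le C/t,\qquad \Pi(\lambda_p>t)\le Ct^{-1/4},\tag{3}$$

$$\Pi(B_\varepsilon)\asymp\Pi(|\mu|\le1,\ \Psi\in B_\varepsilon)\asymp\varepsilon.\tag{4}$$

If $\xi$ is an independent standard exponential variable, then (3) gives, for $t,\alpha>0$,

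$$\int e^{-(t/\tau)^\alpha}d\Pi=\Pr(\tau>t\,\xi^{-1/\alpha})\le C\,\Gamma(1+1/\alpha)/t.\tag{5}$$

## 3 Generalized inverse Wishart proposals

A generalized inverse Wishart distribution (cf. Sutradhar and Ali (1989)) has density proportional to

$$\det(\Psi)^{-(\nu+p+1)/2}\,g\big(\operatorname{tr}(\Psi^{-1}\Lambda)\big),\qquad\Psi>0,$$

where $\Lambda>0$ and $g\ge0$. It can be normalized exactly when $\nu>p-1$ and $0<\int_0^\infty u^{\nu p/2-1}g(u)\,du<\infty$. Bodnar and Bodnar (2021) call $\nu+p+1$ the degrees of freedom.

Fix $L\ge1$, and let $\mathcal G_L$ consist of all these distributions for which $\Lambda$ has condition number at most $L$. No further restriction is placed on $\nu$ or $g$. Constants may now also depend on $L$. We write

$$\delta=\nu-p+1,\qquad \gamma_*=\frac{p(p-3)}2,\qquad \gamma_\nu=\frac{(p-1)(\nu-1)}2-1=\gamma_*+\frac{(p-1)\delta}2.$$

The generator controls the size of $\Psi$ but has no effect on its shape. One relatively small eigenvalue of $\Psi$ corresponds to $p-1$ relatively small eigenvalues of $\Psi^{-1}$, and these repel each other. The next lemma quantifies this uniformly over the family.

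**Lemma 2.** *Let $p\ge2$ and $G\in\mathcal G_L$. There are numbers $\kappa_\varepsilon\in[0,1]$, depending on $G$, such that $\sum_{k\ge1}\kappa_{2^{-k}}\le C$ and*

$$G(B_\varepsilon)\le C^{\nu}\,\delta\,\varepsilon^{1+\gamma_\nu}\kappa_\varepsilon.\tag{6}$$

*If $p\ge3$ and $\varepsilon\le\varepsilon_0$, then also*

$$G(B_\varepsilon)\le\frac{C\,\varepsilon^{1+\gamma_*}\kappa_\varepsilon}{\log(1/\varepsilon)}.\tag{7}$$

*Here $C$ and $\varepsilon_0>0$ depend only on $p$ and $L$.*

We also need two bounds for a general independence sampler. They come from the usual coupling by common candidates (see Roberts and Rosenthal (2011) and Deligiannidis et al. (2024)).

**Lemma 3.** *Consider an independence sampler with target $\Pi$. Let $w\in(0,\infty]$ be the ratio of the normalized target and proposal densities.*

*(i) For every $\ell\ge1$, $\ \Delta_b\ge\Pi(w\ge\ell)(1-1/\ell)^b$.*

*(ii) Suppose $1/w\ge\psi(\tau)$ for a non-increasing function $\psi\ge0$. Let $c_0=\Pi(\tau=1)>0$, and let $\tau_0$ be the initial value of $\tau$. Then*

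$$\Delta_b\le e^{-c_0b\psi(\tau_0)}+\int e^{-c_0b\psi(\tau)}d\Pi.$$

Let $\Delta_b^*$ be the infimum of $\Delta_b$ over all independence samplers whose proposal density has its $\Psi$-marginal in $\mathcal G_L$. The proposal may depend on the data and on $b$, and its conditional density for $\mu$ is arbitrary.

We also consider a wider class of methods. A *selection scheme* draws candidates $\Psi_1,\dots,\Psi_b$ in turn, each from a member of $\mathcal G_L$ chosen using the past and auxiliary randomness. It then returns, by any rule, a pair $(\mu,\Psi)$ with $\Psi\in\{\Psi_0,\dots,\Psi_b\}$. This covers adaptive and multiple-try independence samplers, rejection sampling with $b$ trials, and importance resampling.

**Theorem 1.** *Under the standing assumptions, the following hold for all sufficiently large $b$.*

*(i) If $p\le2$, one fixed proposal with marginal in $\mathcal G_1$ gives $\Delta_b\le e^{-cb}$, uniformly in the starting point.*

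*(ii) If $p=3$, then $\exp(-Cb^{1/3})\le\Delta_b^*\le\exp(-cb^{1/3})$.*

*(iii) If $p\ge4$, then*

$$\Delta_b^*\asymp\Big(\frac{\log b}{b}\Big)^{2/(p(p-3))}.$$

*The lower bound holds uniformly over all selection schemes.*

*(iv) If $p\ge3$, every independence sampler with a fixed proposal whose marginal lies in $\mathcal G_L$ satisfies $\Delta_b\ge c_\nu b^{-1/\gamma_\nu}$ for some $c_\nu>0$. In particular, it is not geometrically ergodic.*

**Proof of Theorem 1:** *Lower bounds.* The output of a selection scheme can lie in $B_\varepsilon\setminus\{\Psi_0\}$ only if one of its candidates does. This is the counting argument used for approximate rejection sampling (cf. Block and Polyanskiy (2023)). Together with (4) and (7), it yields

$$\Delta_b\ge c\varepsilon-\frac{Cb\,\varepsilon^{1+\gamma_*}}{\log(1/\varepsilon)}.$$

For $p\ge4$ take $\varepsilon=(c_1\log b/b)^{1/\gamma_*}$. For large $b$ we have $\log(1/\varepsilon)\ge\log b/(2\gamma_*)$, so the right side is at least $(c-2C\gamma_*c_1)\varepsilon$. A small $c_1$ gives the lower bound in (iii).

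For a fixed $\nu$, inequality (6) gives $\Delta_b\ge c\varepsilon-C^\nu\delta\, b\,\varepsilon^{1+\gamma_\nu}$ in the same way. Since $\gamma_\nu>0$ when $p\ge3$, taking $\varepsilon$ to be a small multiple of $b^{-1/\gamma_\nu}$ proves (iv).

Now let $p=3$, so that $\gamma_*=0$, and let $G$ be the $\Psi$-marginal of the proposal. Put $S=\lceil b^{1/3}\rceil$. By Lemma 2, some integer $k\in[S,2S]$ has $\kappa_{2^{-k}}\le C/S$. For $B=B_{2^{-k}}$, relations (4) and (7) give

$$G(B)\le C_1\Pi(B)/S^2.$$

Take $\ell=S^2/(2C_1)$, which exceeds $2$ for large $b$. Then $\Pi(\Psi\in B,\ w<\ell)\le\ell\,G(B)\le\Pi(B)/2$. Lemma 3(i) implies

$$\Delta_b\ge\tfrac12\Pi(B)e^{-2b/\ell}\ge c\,4^{-S}e^{-4C_1b/S^2}\ge\exp(-Cb^{1/3}).$$

*Upper bounds.* Let $0<\delta\le1$, $\eta>0$ and $t\ge1$. Draw $Y$ from the Wishart distribution with $\nu=p-1+\delta$ degrees of freedom and identity scale. Independently draw a standard Laplace variable $\xi$, and set

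$$\Psi=\frac{\operatorname{tr}Y}{t\,e^{\xi/\eta}}\,Y^{-1}.$$

This replaces the gamma law of $T$ under an inverse Wishart distribution by the law of $te^{\xi/\eta}$. The resulting density is

$$\frac{\Gamma(\nu p/2)}{\Gamma_p(\nu/2)}\det(\Psi)^{-(\nu+p+1)/2}\,T^{-\nu p/2}\,\frac\eta2\min\Big(\frac Tt,\frac tT\Big)^{\eta},$$

so the distribution belongs to $\mathcal G_1$. Complete the candidate by drawing $\mu$ from $\pi(\mu\mid\Psi)$.

The multivariate gamma function $\Gamma_p(\nu/2)$ is a constant multiple of $\prod_{j=0}^{p-1}\Gamma((\delta+j)/2)$, and hence is at most $C/\delta$. Also $\nu\le m$ and $\det(I+\Psi^{-1})\ge1+T$. Therefore (2) gives, with $c$ independent of $\delta,\eta,t$,

$$\frac1w\ge c\,\delta\eta\,\frac{(1+T)^{(\nu+p+1)/2}}{T^{\nu p/2}}\min\Big(\frac Tt,\frac tT\Big)^{\eta}\ge c\,\delta\eta\,T^{-\gamma_\nu}\min\Big(\frac Tt,\frac tT\Big)^{\eta}.\tag{8}$$

For $p\le2$ choose $\delta=t=1$ and $\eta=1/2$. The middle expression in (8) is at least $cT^{(1-p^2)/2}$ for $T\le1$ and at least $cT^{p(2-p)/2}$ for $T\ge1$. Hence $w$ is bounded. Every one-step transition law then dominates $\Pi/\sup w$, which proves (i).

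For $p=3$ choose $\delta=\eta=b^{-1/3}$ and $t=1$. Then $\gamma_\nu=\delta$, and (8) gives $1/w\ge c\delta^2\tau^{-2\delta}$. Splitting the integral in Lemma 3(ii) at $\tau=e^{1/\delta}$ and using (3), we obtain

$$\Delta_b\le2e^{-cb\delta^2}+Ce^{-1/\delta}.$$

This completes (ii).

For $p\ge4$ choose $\delta=1/\log b$, $\eta=1/2$ and $t=(b/\log b)^{1/\gamma_*}$. Since $t^\delta\le e$, we have $\delta t^{-\gamma_\nu}\ge c/b$. Since also $\gamma_\nu\ge2$, inequality (8) gives

$$\frac1w\ge\frac{c\,t}{b\,\tau}\,\mathbf 1\{\tau\le t\}.$$

Lemma 3(ii), (3) and (5) now yield $\Delta_b\le C/t$, which completes (iii). ∎

The lower bounds use only $\Pi(B_\varepsilon)\ge c\varepsilon$. They therefore also hold for any prior whose density is bounded away from zero on bounded sets and whose posterior is proper.

Sampler I ties $\nu$ to the sample size, and for it the obstruction already appears in dimension two.

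**Corollary 1.** *Let $p\ge2$. For every generator $f$ that satisfies the standing assumptions and makes (1) integrable, Sampler I has $\Delta_b^{1/b}\to1$.*

**Proof of Corollary 1:** Given $\mu$, the proposal is generalized inverse Wishart with $\nu=m+1$ and $\Lambda=A(\mu)$. For $|\mu|\le1$ these scale matrices have bounded condition number. Moreover, $1+\gamma_\nu=(p-1)m/2\ge1$.

Put $E_k=\{|\mu|\le1,\ \Psi\in B_{2^{-k}}\}$. Lemma 2 gives $\sum_k2^kq(E_k)<\infty$, whereas $\Pi(E_k)\asymp2^{-k}$. Thus $\Pi(w\ge\ell)>0$ for every $\ell$, and Lemma 3(i) proves the claim. ∎

### 3.1 Uniformly ergodic modifications

The obstruction disappears once one leaves the family. The first modification below follows the truncated Wishart idea of Everson and Morris (2000). The second uses the Wishart mixture representation of the matrix-$F$ distribution (see Mulder and Pericchi (2018)).

**Corollary 2.** *For every $p$, each of the following independence samplers is uniformly ergodic.*

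*(i) Fix $V$ with $V\ge U_i$ for all $i$. Draw $(\mu,\Sigma)$ from (1) and propose $(\mu,\Sigma-V)$, rejecting it unless $\Sigma>V$.*

*(ii) Draw $\Lambda$ from the Wishart distribution with $p+1$ degrees of freedom and identity scale. Propose $\Psi$ from the ordinary inverse Wishart distribution with $\nu=m$ and scale $\Lambda$, and $\mu$ from $\pi(\mu\mid\Psi)$. In the acceptance ratio, use the proposal density with $\Lambda$ integrated out.*

**Proof of Corollary 2:** In (i), $Q(\mu,\Psi)\ge\operatorname{tr}((\Psi+V)^{-1}A(\mu))$. Monotonicity of $f$ and (2) give $\pi(\mu,\Psi)\le Cq(\mu,\Psi+V)$.

In (ii), the marginal proposal density is proportional to

$$\int_{\Lambda>0}\frac{\det(\Lambda)^{m/2}}{\det(\Psi)^{(m+p+1)/2}}\,e^{-\operatorname{tr}(\Lambda(I+\Psi^{-1}))/2}\,d\Lambda\ \propto\ \det(I+\Psi)^{-(m+p+1)/2}.$$

By (2), the weight $w$ is bounded in this case as well. ∎

Part (ii) shows that the restriction on the scale matrices of a selection scheme cannot be dropped.

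## 4 Two families of elliptical distributions

For Sampler I let the state be $z=(\mu,\Psi)$. For Sampler G let it be $z=\Psi$, which is itself a Markov chain. The joint error of Sampler G at step $b$ lies between the errors of this chain at steps $b$ and $b-1$, so it suffices to study the latter. We write $\Pi$ for the stationary law of $z$ in both cases.

Each transition kernel has the form

$$P(z,dz')=k(z,z')\,\Pi(dz')+(1-a(z))\,\mathbf 1\{z\in dz'\},\qquad a(z)=\int k(z,z')\,\Pi(dz'),$$

with symmetric $k$. For Sampler I, $k(z,z')=\min\{1/w(z),1/w(z')\}$. For Sampler G,

$$k(\Psi,\Psi')=\int\min\left\{\frac{\pi(\mu\mid\Psi)\,q(\Psi'\mid\mu)}{\pi(\Psi')},\ \frac{\pi(\mu\mid\Psi')\,q(\Psi\mid\mu)}{\pi(\Psi)}\right\}d\mu.\tag{9}$$

The operator $P$ is self-adjoint and positive semidefinite on $L^2(\Pi)$. For an independence sampler this follows from

$$\min(x,y)=\int_0^\infty\mathbf 1\{u<x\}\mathbf 1\{u<y\}\,du.$$

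For Sampler G, $\langle\varphi,P\varphi\rangle$ is the $\pi(\mu)$-average of the corresponding quadratic forms of the conditional independence samplers.

Let $z_0$ be the initial state. The first accepted state has $\Pi$-density $\varphi_0=k(z_0,\cdot)/a(z_0)$. We have $k(z_0,\cdot)\le1/w(z_0)$ for Sampler I, and $k(\Psi_0,\cdot)\le\sup_\mu q(\Psi_0\mid\mu)/\pi(\Psi_0)$ for Sampler G. The supremum is finite in both models below. Hence, for some $M<\infty$, the densities after $j$ further steps satisfy

$$0\le\varphi_j=P^j\varphi_0\le M.\tag{10}$$

### 4.1 Normal multivariate random effects model

Let $f(u)\propto e^{-u/2}$. Every $\Psi>0$ is uniquely of the form $\Xi+\lambda_1I$, with $\Xi$ singular and positive semidefinite. By translation invariance, Lebesgue measure factorizes as $d\Psi=\sigma(d\Xi)\,d\lambda_1$. For $p=1$, $\sigma$ is the unit mass at zero.

For $\sigma$-almost every $\Xi$, the null space is spanned by a single unit vector $v$. Define the boundary measures

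$$\rho_I=\tfrac12\,v^\top A(\mu)v\ \pi(\mu,\Xi)\,d\mu\,\sigma(d\Xi),\qquad \rho_G=\tfrac12\,v^\top Av\ \pi(\mu,\Xi)\,d\mu\,\sigma(d\Xi),$$

and let $K_I$ and $K_G$ be their total masses. Put

$$H_I=\tfrac12\operatorname{tr}(\Psi^{-1}A(\mu)),\qquad H_G=\tfrac12\operatorname{tr}(\Psi^{-1}A).$$

Below, $(H,\rho,K)$ denotes the triple that belongs to the sampler under discussion.

**Lemma 4.** *We have $0<K_G<K_I<\infty$. For every bounded continuous $h$ on $\mathbb R^p\times\{\Psi\ge0\}$,*

$$\lim_{s\to\infty}s\int_{\{H>s\}}h\,d\Pi=\int h\,d\rho.$$

**Theorem 2.** *In the normal model, the following hold for Samplers I and G, under either prior and from every starting point.*

*(i) $\Delta_b\log b\to K$.*

*(ii) Let $h$ be bounded and continuous on $\mathbb R^p\times\{\Psi\ge0\}$, and let it depend only on $\Psi$ in the case of Sampler G. Then, in probability,*

$$\log b\left(\frac1b\sum_{j=1}^bh(\mu^{(j)},\Psi^{(j)})-\int h\,d\Pi\right)\longrightarrow K\int h\,d\Pi-\int h\,d\rho.$$

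The proof uses a Poincaré inequality on a growing set, in the spirit of Röckner and Wang (2001) and Andrieu et al. (2022). The variance bound for part (ii) follows Kipnis and Varadhan (1986).

**Proof of Theorem 2:** *Step 1: two estimates.* Given $\mu$, a candidate satisfies $\operatorname{tr}(\Psi^{-1}A(\mu))\sim\chi^2_{(m+1)p}$. Since $H_G\le H_I$, both samplers obey

$$\Pr(\text{the next candidate has }H>s\mid\text{past})\le s^Ce^{-s}\tag{11}$$

for large $s$.

Let $\Omega_s=\{H\le s,\ \lambda_p\le s^8\}$. By (3), the second restriction removes probability $O(s^{-2})$. Hence $\Pi(\Omega_s^c)\sim K/s$ by Lemma 4. We claim that, for large $s$,

$$k\ge s^{-C}e^{-s}\quad\text{on }\Omega_s\times\Omega_s.\tag{12}$$

For Sampler I this holds because $\pi$ is bounded and $q\propto\det(\Psi)^{-(m+p+2)/2}e^{-H}$.

For Sampler G, restrict the integral (9) to $|\mu-\bar x|\le s^{-1/2}$. On $\Omega_s$ we have $\|\Psi^{-1}\|\le Cs$, so $H_I\le s+C$ and $q(\Psi\mid\mu)\ge s^{-C}e^{-s}$. By (2), $\pi(\mu\mid\Psi)\ge s^{-C}$ there, and $\pi(\Psi)$ is bounded. This proves (12).

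From now on let

$$s=\log b-\sqrt{\log b},\qquad s'=\log b+\sqrt{\log b},\qquad\Omega=\Omega_s.$$

Write $\varphi_\Omega$ for the mean of a function $\varphi$ under $\Pi(\cdot\mid\Omega)$, and set

$$\mathcal E(\varphi)=\langle\varphi,\varphi-P\varphi\rangle=\tfrac12\iint k(z,z')\,(\varphi(z)-\varphi(z'))^2\,\Pi(dz)\,\Pi(dz').$$

Once $\Pi(\Omega)\ge1/2$, inequality (12) implies

$$\int_\Omega(\varphi-\varphi_\Omega)^2\,d\Pi\le b\,r_b\,\mathcal E(\varphi),\qquad r_b=\frac{2s^Ce^{s}}b=o\big((\log b)^{-2}\big).\tag{13}$$

*Step 2: proof of (i).* For large $b$ the initial state has $H\le s'$. By (11), the probability that the chain visits $\{H>s'\}$ within $b$ steps is $o(1/\log b)$. Lemma 4 therefore gives $\Delta_b\ge(K+o(1))/\log b$.

For the upper bound, the spectral theorem and (10) yield

$$\mathcal E(\varphi_b)\le M^2\max_{0\le x\le1}x^{2b}(1-x)\le M^2/b.$$

Let $c_b=(\varphi_b)_\Omega$. By (13), $\int_\Omega|\varphi_b-c_b|\,d\Pi=o(1/\log b)$. By (3), (10) and (11),

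$$\int_{\Omega^c}\varphi_0\,d\Pi\le\frac{s^Ce^{-s}}{a(z_0)}+\frac{CM}{s^2}=o(1/\log b).$$

Since $P$ is positive semidefinite, $\langle\varphi_0,\varphi_b\rangle=1+\langle\varphi_0-1,P^b(\varphi_0-1)\rangle\ge1$. Consequently,

$$1\le c_b+M\int_\Omega|\varphi_b-c_b|\,d\Pi+M\int_{\Omega^c}\varphi_0\,d\Pi=c_b+o(1/\log b).$$

The total variation distance between $\varphi_b\Pi$ and $\Pi$ is therefore

$$\int(1-\varphi_b)_+\,d\Pi\le\Pi(\Omega^c)+(1-c_b)_++\int_\Omega|\varphi_b-c_b|\,d\Pi=\frac{K+o(1)}{\log b}.$$

The first acceptance occurs within $b/2$ steps except with exponentially small probability. Total variation distance is non-increasing in time, and $\log(b/2)\sim\log b$. This proves (i).

*Step 3: proof of (ii).* The wait for the first acceptance changes the average by $O_P(1/b)$. We may thus start the chain $(z_j)$ from $\varphi_0\Pi$. Its law is then at most $M$ times that of the stationary chain.

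Put $u=(h-h_\Omega)\mathbf 1_\Omega$ and $\varphi=\sum_{j=0}^{b-1}P^ju$. Positivity gives

$$\mathcal E(\varphi)=\langle\varphi,u-P^bu\rangle\le\langle\varphi,u\rangle.$$

The function $u$ has mean zero and vanishes outside $\Omega$, so (13) gives $\langle\varphi,u\rangle^2\le\|u\|^2b\,r_b\,\mathcal E(\varphi)$. Hence $\langle\varphi,u\rangle\le Cb\,r_b$, and

$$\mathbb E\Big(\frac1b\sum_{j=1}^bu(z_j)\Big)^2\le\frac{2M}b\langle\varphi,u\rangle\le Cr_b.$$

With probability tending to one, no state has $H>s'$. The expected fraction of states in $\Omega^c\cap\{H\le s'\}$ is at most

$$M\,\Pi(s<H\le s')+O(s^{-2})=o(1/\log b).$$

It follows that the average of $h$ equals $h_\Omega+o_P(1/\log b)$. Finally, Lemma 4 gives

$$h_\Omega-\int h\,d\Pi=\frac{\Pi(\Omega^c)\int h\,d\Pi-\int_{\Omega^c}h\,d\Pi}{\Pi(\Omega)}=\frac{K\int h\,d\Pi-\int h\,d\rho+o(1)}{\log b}.\qquad∎$$

By part (i), accuracy $\epsilon$ takes $\exp((K+o(1))/\epsilon)$ steps. The Gibbs update improves only the constant.

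The limit in part (ii) is not random. It is strictly positive, for example, when $h=\min(1,\lambda_1)$, which vanishes on the boundary. Whenever the limit is nonzero, the difference between two independent runs is asymptotically negligible compared with their common error. Agreement between runs is then not a measure of accuracy.

Inequality (14) of Bodnar and Bodnar (2023) would bound the posterior by a multiple of the proposal. For non-increasing $f$ that inequality holds in the opposite direction, because $(\Psi+U_i)^{-1}\le\Psi^{-1}$.

### 4.2 $t$ multivariate random effects model

Let $f(u)\propto(1+u/d)^{-D/2}$ with $D=np+d$. The proposal (1) is integrable exactly when $D>(m+1)p$. This means $d>0$ under the reference prior and $d>p$ under the Jeffreys prior.

We analyse the chains that draw from (1) itself. Its chi-square mixing variable has $D-(m+1)p$ degrees of freedom. Under the Jeffreys prior this is $d-p$, whereas the recipes in the two cited papers use $d$.

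Define

$$\beta=\frac{D-m-p-2}2,\qquad\beta'=\beta\,\frac{D-p+1}{D}.$$

If $p\ge2$ and (1) is integrable, then $\beta>0$.

**Theorem 3.** *In the $t$ model, suppose that (1) is integrable. If $\beta\le0$, Sampler I is uniformly ergodic. If $\beta>0$, then for large $b$ Sampler I satisfies $\Delta_b\asymp b^{-1/\beta}$ and Sampler G satisfies $\Delta_b\ge cb^{-1/\beta'}$.*

**Proof of Theorem 3:** By (2), $\pi(\mu,\Psi)\asymp q(\mu,I+\Psi)$. Therefore

$$w\asymp\det(I+\Psi^{-1})^{-(m+p+2)/2}\left(\frac{1+\operatorname{tr}(\Psi^{-1}A(\mu))}{1+\operatorname{tr}((I+\Psi)^{-1}A(\mu))}\right)^{D/2}.$$

Since $\Psi^{-1}\le(1+1/\lambda_1)(I+\Psi)^{-1}$, we get $w\le C(1+1/\lambda_1)^\beta$. This is bounded if $\beta\le0$.

Let $\beta>0$. Then $w\le C\tau^\beta$, and Lemma 3(ii) with (5) gives $\Delta_b\le Cb^{-1/\beta}$. On $\{|\mu|\le1,\ \Psi\in B_\varepsilon\}$ we have $w\asymp\varepsilon^{-\beta}$. Thus $\Pi(w\ge b)\ge cb^{-1/\beta}$ by (4), and Lemma 3(i) with $\ell=b$ gives the matching lower bound.

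For Sampler G, fix $\Psi\in B_\varepsilon$. Let $v$ be a unit eigenvector for $\lambda_1$, and put $y=\mu-\bar x$ and $R=\varepsilon^{-\beta/D}$. Then

$$\pi(\mu,\Psi)\le C(1+|y|)^{-D},\qquad q(\mu,\Psi)\le CR^{-D}(1+|v^\top y|)^{-D}.\tag{14}$$

Given $\mu$, the acceptance probability is at most $\min\{1,q(\Psi\mid\mu)/\pi(\Psi\mid\mu)\}$. Integrating $\pi(\mu,\Psi)\le Cq(\mu,I+\Psi)$ over all $\Psi$ shows that $\pi(\mu)\le Cq(\mu)$. Since $\pi(\Psi)\ge c$ on $B_\varepsilon$, it follows that

$$a(\Psi)\le C\int\min\{\pi(\mu,\Psi),\,q(\mu,\Psi)\}\,d\mu.$$

Let $r$ be the length of the component of $y$ orthogonal to $v$. By (14), the integral in direction $v$ is at most $C\min\{R^{-D},r^{1-D}/R\}$. Integrating over the remaining $p-1$ coordinates gives

$$a(\Psi)\le CR^{p-1-D}=C\varepsilon^{\beta'}.$$

By (10) and the symmetry of $k$, each step after the first acceptance enters $B_\varepsilon$ with probability at most $M\int_{B_\varepsilon}a\,d\Pi\le C\varepsilon^{1+\beta'}$. The first accepted state lies in $B_\varepsilon$ with probability at most

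$$\frac1{a(\Psi_0)}\int\pi(\mu\mid\Psi_0)\,q(B_\varepsilon\mid\mu)\,d\mu\le C\varepsilon^{1+\beta}\int(1+|y|)^{m+1-D}\,dy.$$

The last integral is finite because $D-m-1=2\beta+p+1$. Since $\beta'\le\beta$, we obtain $\Delta_b\ge c\varepsilon-Cb\,\varepsilon^{1+\beta'}$. Take $\varepsilon$ to be a small multiple of $b^{-1/\beta'}$. ∎

The hypertension example of Bodnar and Bodnar (2021) has $n=10$, $p=2$ and $d=3$. Under the reference prior, the error of Sampler I has order $b^{-1/5}$, and that of Sampler G is at least $cb^{-23/110}$.

## 5 Numerical illustration

The effect is visible at ordinary run lengths. Consider the normal model with $p=1$, $U_1=\dots=U_n=1$, sample variance one and the reference prior, so that $A=m$.

Under the posterior, $m/(1+\Psi)$ has the $\chi^2_m$ distribution conditioned to be at most $m$. For a candidate of either sampler, $m/\Psi$ is stochastically at most $\chi^2_{m+1}$.

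Let $n=11$. The identity $\Pr(\chi^2_{2j}>2x)=e^{-x}\sum_{i<j}x^i/i!$ gives

$$\Pi(\Psi\le1/6)=\frac{\Pr(60/7\le\chi^2_{10}\le10)}{\Pr(\chi^2_{10}\le10)}\approx\frac{0.5732-0.4405}{0.5595}\approx0.237.$$

A candidate falls in this set with probability at most $\Pr(\chi^2_{12}\ge60)<2.3\times10^{-8}$. Take a run of $10^5$ steps that starts outside the set. With probability above $0.997$, it never visits this region, which holds almost a quarter of the posterior mass.

Adding studies makes matters worse. Chernoff's bound and $\Pr(\chi^2_m\le m)\ge1/2$ give

$$\Pi(\Psi>1/2)\le2\big(\tfrac23e^{1/3}\big)^{m/2},\qquad\Pr(\chi^2_{m+1}\ge2m)\le\sqrt2\,(2/e)^{m/2}.$$

Hence both samplers satisfy

$$\Delta_b\ge1-2(0.965)^m-2b\,(0.858)^m$$

for all $b$ and every starting point. In this example, even reaching error $1/2$ takes a number of steps exponential in $n$.

## 6 Summary

The posterior gives probability of order $\varepsilon$ to between-study covariance matrices with one eigenvalue of order $\varepsilon$. From dimension three on, no fixed generalized inverse Wishart distribution does the same. For scale matrices of bounded condition number, this mismatch determines the optimal rates of independence samplers in Theorem 1. For $p\ge4$ it limits all selection schemes in the same way. The published normal samplers converge only logarithmically, while a shift of the Metropolis–Hastings proposal gives uniform ergodicity.

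The theorems concern fixed data. We have not determined how the constants in Corollary 2 depend on $n$ and $p$, and for the Gibbs sampler in the $t$ model we have proved only a lower bound.

## 7 Appendix

**Proof of Lemma 1:** Let $N=np$. Let $\varrho$ be the squared length of a vector in $\mathbb R^N$ with density $f(|\cdot|^2)$, and put $Y=\varrho f'(\varrho)/f(\varrho)$. Integration by parts gives $\mathbb EY=-N/2$. The variable $Y$ is not constant, because $uf'(u)/f(u)\to0$ as $u\to0$.

By Theorem 1 of Bodnar and Bodnar (2021), the Fisher information for $\Psi$ in a symmetric direction $E$ is

$$\big(J-\tfrac14\big)\Big(\sum_i\operatorname{tr}W_iE\Big)^2+2J\sum_i\operatorname{tr}(W_iEW_iE),\qquad J=\frac{\mathbb EY^2}{N(N+2)}.$$

By the Cauchy–Schwarz inequality, its ratio to $\sum_i\operatorname{tr}(W_iEW_iE)$ lies between the two positive numbers $2J$ and $2J+N(J-\frac14)=\operatorname{Var}(Y)/N$.

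Each $W_i$ lies between constant multiples of $(I+\Psi)^{-1}$. For $W>0$, the quadratic form $E\mapsto\operatorname{tr}(WEWE)$ has determinant proportional to $\det(W)^{p+1}$. Therefore

$$\pi_R\asymp\det(I+\Psi)^{-(p+1)/2},\qquad\pi_J\asymp\det(I+\Psi)^{-(p+2)/2},$$

which proves the first part of (2).

Put $W=\sum_iW_i$ and $\tilde x=W^{-1}\sum_iW_ix_i$, and substitute $\mu=\tilde x+W^{-1/2}\zeta$. Then

$$Q(\mu,\Psi)=Q(\tilde x,\Psi)+|\zeta|^2,\qquad0\le Q(\tilde x,\Psi)\le Q(\bar x,0).\tag{15}$$

The function $u\mapsto\int_{\mathbb R^p}f(u+|\zeta|^2)\,d\zeta$ is finite, positive and non-increasing. Integration over $\zeta$ thus gives the second part of (2).

The integral $\int_{\Psi>0}\det(I+\Psi)^{-\alpha}d\Psi$ is finite for $\alpha>p$ (see Gupta and Nagar (2000, Chapter 5)). Since $m\ge p$, the posterior mean of $\det(I+\Psi)^{1/4}$ is finite. This gives the second bound in (3).

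Under the density proportional to $\det(I+\Psi)^{-(m+p+1)/2}$, the substitution $\Psi=\varepsilon I+(1+\varepsilon)\Psi'$ shows that $\Pr(\lambda_1>\varepsilon)=(1+\varepsilon)^{-mp/2}$. Hence $\Pi(\lambda_1\le\varepsilon)\le C\varepsilon$. Since $T\le p/\lambda_1$, the first bound in (3) follows.

Finally, the Jacobian of the spectral decomposition is proportional to $\prod_{i<j}(\lambda_j-\lambda_i)$ (see Muirhead (1982, Theorem 3.2.17)). Thus $B_\varepsilon$ has volume of order $\varepsilon$, and (4) follows from (2). ∎

**Proof of Lemma 2:** The matrix $Y=\Lambda^{1/2}\Psi^{-1}\Lambda^{1/2}$ has density proportional to $\det(Y)^{\delta/2-1}g(\operatorname{tr}Y)$. Let $y_1\ge\dots\ge y_p$ be its eigenvalues. Put $u=\operatorname{tr}Y$ and $r_j=y_j/y_1$, so that $r_1=1$. The joint density of $(u,r_2,\dots,r_p)$ is proportional to $u^{\nu p/2-1}g(u)\,\Phi(r)$, where

$$\Phi(r)=\Big(\sum_{j=1}^pr_j\Big)^{-\nu p/2}\prod_{j=2}^pr_j^{\delta/2-1}\prod_{i<j}(r_i-r_j),\qquad1>r_2>\dots>r_p>0.$$

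In particular, $u$ and $r$ are independent.

To bound $\int\Phi$ from below, restrict $r_2,\dots,r_{p-1}$ to fixed disjoint closed subintervals of $(1/2,1)$, and restrict $r_p$ to $(0,1/4)$. There the last product in $\Phi$ is bounded away from zero. Since $\sum_jr_j\le p$ and $\nu>\max(1,\delta)$,

$$\int\Phi\ge c\,p^{-\nu p/2}\,2^{-(p-2)\delta/2}\int_0^{1/4}r^{\delta/2-1}dr\ge\frac{C^{-\nu}}\delta.$$

Let $\alpha$ be the smallest eigenvalue of $\Lambda$. The minimax principle gives $\alpha/\lambda_j\le y_j\le L\alpha/\lambda_j$. Thus $\Psi\in B_\varepsilon$ implies

$$\frac{\varepsilon}{4L}\le r_j\le L\varepsilon\quad(j\ge2),\qquad\frac\alpha\varepsilon\le u\le\frac{2pL\alpha}\varepsilon.$$

The integral of $\Phi$ over this range of $r$ is at most

$$(L\varepsilon)^{(p-1)\delta/2}\,(L\varepsilon)^{(p-1)(p-2)/2}\,\big(\log(4L^2)\big)^{p-1}.$$

The two exponents sum to $1+\gamma_\nu$. Let $\kappa_\varepsilon$ be the probability of the stated range of $u$. Independence of $u$ and $r$ gives (6). For $\varepsilon=2^{-k}$, each value of $u$ belongs to at most $1+\log_2(2pL)$ of these ranges, which bounds $\sum_k\kappa_{2^{-k}}$.

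If $p\ge3$ and $\varepsilon$ is small, then $C\varepsilon^{(p-1)/2}\le\varepsilon^{1/2}$. The right side of (6) is then at most $C^{p-1}\varepsilon^{1+\gamma_*}\kappa_\varepsilon\,\delta\varepsilon^{\delta/2}$. Since $\sup_{\delta>0}\delta\varepsilon^{\delta/2}=2/(e\log(1/\varepsilon))$, we obtain (7). ∎

**Proof of Lemma 3:** Run a chain $(z_j)$ from $z_0$ and a chain $(z'_j)$ from $\Pi$. Use the same candidates $\theta_j$ and the same uniform variables $\xi_j$ for both. A chain at $z$ accepts if $\xi_j\le w(\theta_j)/w(z)$.

Whenever the chain with the larger weight accepts, so does the other, and the two coincide from then on. A candidate that it rejects has smaller weight than its own. Hence, until the chains meet, the one with the larger initial weight stays in place and keeps the larger weight.

Let $a(z)$ be the acceptance probability at $z$. The coupling gives

$$\Delta_b\le(1-a(z_0))^b+\int(1-a)^b\,d\Pi.$$

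Restricting $a(z)=\int\min\{1/w(z),1/w(z')\}\,\Pi(dz')$ to the states $z'$ with $\tau=1$ shows that $a\ge c_0\psi(\tau)$. This proves (ii).

For (i), let $F$ be the event that $\xi_j>w(\theta_j)/\ell$ for all $j\le b$. Since $\mathbb Ew(\theta_j)\le1$, we have $\Pr(F)\ge(1-1/\ell)^b$. If $w(z_0)\ge\ell$, then on $F$ the chain remains in the $\Pi$-null set $\{z_0\}$, and (i) follows.

Otherwise let $E=\{w\ge\ell\}$, so that $z_0\notin E$. By the description of the coupling, $z_b\in E$ implies $z_b'\in E$. On $F\cap\{z'_0\in E\}$, the stationary chain does not move and no candidate lies in $E$. Therefore

$$\Pi(E)-\Pr(z_b\in E)=\Pr(z'_b\in E,\ z_b\notin E)\ge\Pi(E)\Pr(F).\qquad∎$$

**Proof of Lemma 4:** Use the variable $\zeta$ from (15). Under the posterior of the normal model, it is standard normal and independent of $\Psi$. The inequality $\Psi^{-1}\le C(1+1/\lambda_1)W_i$ and (15) give

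$$H\le C(1+1/\lambda_1)(1+|\zeta|^2).\tag{16}$$

In particular, $s\,\Pi(H>s,\ \lambda_1>1)\to0$.

On $\{\lambda_1\le1\}$ substitute $\Psi=\Xi+(y/s)I$. The contribution of this set to $s\int_{\{H>s\}}h\,d\Pi$ is

$$\mathbb E_\zeta\int\!\!\int_0^s\mathbf 1\{H>s\}\,h(\mu,\Psi)\,\pi(\Psi)\,dy\,\sigma(d\Xi).$$

By (2) and (16), the integrand is dominated by

$$C\,\mathbf 1\{y\le C(1+|\zeta|^2)\}\det(I+\Xi)^{-(m+p+1)/2}.$$

This bound is integrable. Indeed, $\det(I+\Xi+\lambda I)\le2^p\det(I+\Xi)$ for $0<\lambda\le1$, and $\det(I+\Psi)^{-(m+p+1)/2}$ is Lebesgue integrable.

As $s\to\infty$, we have $(y/s)\Psi^{-1}\to vv^\top$, while $\mu$ and $\pi(\Psi)$ converge by continuity. For $H=H_I$, the indicator thus converges almost everywhere to $\mathbf 1\{y<v^\top A(\mu)v/2\}$. For $H=H_G$, it converges to $\mathbf 1\{y<v^\top Av/2\}$. Dominated convergence proves the stated limit and the finiteness of $K$.

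Finally, $A>0$ and $\pi(\mu,\Xi)>0$ give $K_G>0$, and

$$K_I-K_G=\frac n2\iint\big(v^\top(\mu-\bar x)\big)^2\,\pi(\mu,\Xi)\,d\mu\,\sigma(d\Xi)>0.\qquad∎$$
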